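\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\D}{\mathcal{D}_{\phi}}
\newcommand{\x}{\bm{x}}
\newcommand{\tx}{\widetilde{\bm{x}}}
\newcommand{\z}{\bm{z}}
\newcommand{\tz}{\widetilde{\bm{z}}}
\newcommand{\uu}{\bm{u}}
\newcommand{\dom}{\mathrm{dom}\,}
\newcommand{\inte}{\mathrm{int}\,}

\title{Exact Last-Iterate Rates and a Full Relative Stopping Criterion for the Inexact Bregman Proximal Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

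\begin{document}
\maketitle

\begin{abstract}
The inexact Bregman proximal gradient method (iBPGM) of Yang and Toh minimizes a convex composite function under relative smoothness, and ends each inner solve by an absolute or a relative test. Its last iterate is guaranteed to converge at the rate $\mathcal{O}(1/n)$ when the relative tolerance lies in the lower half of its admissible range, or when the absolute tolerances satisfy $\sum k\varepsilon_k<\infty$. The relative test allows no residual in the optimality condition, and the removal of this restriction was left open. We first determine the \textit{exact} worst-case error of the last iterate of the residual-free method, for every $n$ and for both kinds of tolerance. As a consequence, the rate $\mathcal{O}(1/n)$ holds on the whole admissible range of the relative tolerance and fails at its endpoint. For $\varepsilon_k=k^{-p}$ it holds precisely when $p>1$, instead of $p>2$. We then analyze a \textit{full} relative test, which bounds the residual by a function $\psi$ of the Bregman step, and we characterize the functions $\psi$ that preserve the rate $\mathcal{O}(1/n)$. The natural choice $\psi(t)=c\sqrt{t}$ is not among them: its worst-case rate is $\Theta(\log n/n)$. All lower bounds are obtained with the entropy kernel, up to a constant factor.
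\end{abstract}

\section{Introduction}

The subject of this paper is the convex composite problem
\begin{equation}\label{prob}
\min_{\x\in\mathcal{Q}}~F(\x):=P(\x)+f(\x).
\end{equation}
Here $\mathcal{Q}$ is a closed convex subset of a finite dimensional Euclidean space $\mathbb{E}$ with $\inte\mathcal{Q}\neq\emptyset$, both $P$ and $f$ are proper, closed and convex, and $f$ is differentiable on $\inte\mathcal{Q}$. We write $F^*$ for the optimal value.

Given a kernel $\phi$ with Bregman distance $\D$, the Bregman proximal gradient method (BPGM) obtains $\x^k$ by solving
\begin{equation}\label{sub}
\min_{\x}~P(\x)+\langle\nabla f(\x^{k-1}),\,\x-\x^{k-1}\rangle+\lambda\D(\x,\x^{k-1}).
\end{equation}
If $f$ is $L$-smooth relative to $\phi$ and $\lambda\geq L$, then $F(\x^n)-F^*\leq\lambda\D(\x^*,\x^0)/n$ for every minimizer $\x^*\in\dom\phi$ \cite{bbt,lfn}. Dragomir et al.\ \cite{dtdb} proved that this estimate is tight and that no Bregman first-order method improves its order. Aguirre and Ostrovskii \cite{ao} recently ruled out acceleration even for the entropy kernel.

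Often \eqref{sub} can only be solved approximately. The inexact BPGM (iBPGM) of Yang and Toh \cite{yt} accepts an interior point $\x^k$ and a feasible point $\tx^k$ such that
\begin{equation}\label{incl}
\Delta^k\in\partial_{\delta_k}P(\tx^k)+\nabla f(\x^{k-1})+\lambda\big(\nabla\phi(\x^k)-\nabla\phi(\x^{k-1})\big).
\end{equation}
We give the errors the index of the iterate they produce, which is one more than their index in \cite{yt}. With the \textit{step} $D_k:=\D(\tx^k,\x^{k-1})$ and the \textit{deviation} $d_k:=\D(\tx^k,\x^k)$, the two stopping criteria of \cite{yt} are
\begin{align*}
&\textbf{(AbSC)}\qquad \|\Delta^k\|+\lambda^{-1}\delta_k+d_k\leq\varepsilon_k,\\
&\textbf{(ReSC)}\qquad \Delta^k=0\quad\mbox{and}\quad\lambda^{-1}\delta_k+d_k\leq\sigma D_k.
\end{align*}
Put $\ell:=1-L/\lambda$ and $\sigma=\rho\ell$. The admissible range for (ReSC) is $0\leq\rho<1$.

The main results on the iBPGM are \cite[Theorems 3.1 and 3.2]{yt}. Apart from side conditions on $\Delta^k$, they give the rate $\mathcal{O}(1/n)$ at the \textit{averaged} iterate when $\sum\varepsilon_k<\infty$ or $\rho<1$, respectively. For the \textit{last} iterate, which is the output of the method, they ask for more. Under (AbSC) they need $\sum k\varepsilon_k<\infty$. Under (ReSC) they need $\rho\leq\frac12$, or else the hypothesis $\sum kd_k<\infty$ on the generated sequence. In addition, (ReSC) is only a partial relative criterion, since it excludes a nonzero residual $\Delta^k$. Whether this can be avoided is posed as a question in \cite[Section 3]{yt}. Our aim is to find the true limits in all three respects.

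\subsection{Contributions}

\begin{itemize}
\item[\textbf{1.}] We treat both tolerances at once, through the test $\lambda^{-1}\delta_k+d_k\leq\sigma D_k+\varepsilon_k$. For $\Delta^k\equiv0$, Theorem \ref{thm-upper} gives
\begin{equation}\label{intro}
F(\tx^n)-F^*\leq\lambda\Big(\omega_n\D(\x^*,\x^0)+\sum_{k=1}^n\omega_{n-k}\,\varepsilon_k\Big),
\qquad \omega_0=1,\quad\omega_m=\frac1m\max_{1\leq i\leq m}i\rho^{i-1}.
\end{equation}
The theorem also covers nonzero residuals. Hence the last iterate has the rate $\mathcal{O}(1/n)$, and $o(1/n)$ on each fixed run, for all $\rho<1$ and for $\varepsilon_k=k^{-p}$ with any $p>1$. Under (ReSC) with $\rho\leq\frac12$, the bound is identical to that of the exact BPGM.

\item[\textbf{2.}] Theorem \ref{thm-exact} shows that \eqref{intro} is the exact worst case for every $n$, $\lambda$, $L$ and all nontrivial tolerances, already for the entropy kernel on a polytope. In particular, the thresholds $\rho=1$ and $p=1$ are sharp.

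\item[\textbf{3.}] We replace the requirement $\Delta^k=0$ by $\|\Delta^k\|\leq\lambda\psi(D_k)$, without adding a correction step to the method. Theorems \ref{thm-full} and \ref{thm-fulllow} give matching upper and lower bounds, together with a necessary and sufficient condition on $\psi$ for the rate $\mathcal{O}(1/n)$. For $\psi(t)=ct^q$ with $0<q<1$, the worst-case order is $n^{-q/(1-q)}$ if $q<\frac12$, $n^{-1}\log n$ if $q=\frac12$, and $n^{-1}$ if $q>\frac12$. A computable safeguard is used in general. It is not needed when $\phi$ is strongly convex and $\psi$ lies below an explicit multiple of $\sqrt t$.
\end{itemize}

\subsection{Related works}

The two-point condition \eqref{incl} builds on \cite{yt22}, and relative tests in a Bregman distance go back to Solodov and Svaiter \cite{ss}. In the Euclidean setting, relative errors in proximal methods are studied in, among others, \cite{btb,bgk,bgmm,ms,salzo}, and a two-point absolute criterion in \cite{yl}. We are not aware of an a priori $\mathcal{O}(1/n)$ last-iterate bound under (ReSC) for $\frac12<\rho<1$.

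A residual is usually accommodated in one of two ways. One may correct the proximal center by an extragradient step \cite{ss}, or test the residual against an auxiliary sequence, as Eckstein and Silva \cite{es} do. Closest to our full criterion are the tests of Yang, Hu and Toh \cite{yht} for difference-of-convex problems, which control the residual and its inner product with the step by a Bregman distance. Our criterion and safeguard follow that pattern. What we add is the sharp rate theory for convex problems.

Comparing the last iterate with every earlier one is a technique from the analysis of subgradient methods; see Shamir and Zhang \cite{sz}, Zamani and Glineur \cite{zg}, and, for Bregman distances, Liu and Zhou \cite{lz}. For $\rho=0$ our weights are the harmonic ones familiar from that technique. The new point in the upper bound is the treatment of the deviation $d_k$, which appears because the comparison point $\tx^k$ is not the proximal center. Our lower bounds follow the performance estimation viewpoint \cite{dtdb,dt}, and they use the classical device of one fresh coordinate per iteration, as in \cite{hlpr}.

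\subsection{Organization}

Section \ref{sec-pre} fixes the notation and the assumptions. Section \ref{sec-last} proves \eqref{intro} and its exactness. Section \ref{sec-full} is devoted to the full relative criterion, and Section \ref{sec-con} records what remains open.

\section{Notation and preliminaries}\label{sec-pre}

For a convex function $g$ that is differentiable at $\bm y$, we set $\mathcal{D}_g(\x,\bm y):=g(\x)-g(\bm y)-\langle\nabla g(\bm y),\x-\bm y\rangle$. This is nonnegative and convex in $\x$. For $\delta\geq0$, the set $\partial_\delta P(\x)$ consists of all $\bm s$ with $P(\uu)\geq P(\x)+\langle\bm s,\uu-\x\rangle-\delta$ for every $\uu$. The indicator function of a set $\mathcal S$ is $\iota_{\mathcal S}$, the $j$th unit vector is $\bm 1_j$, and $\bm 1$ is the vector of ones. With $h(t):=t\log t-t$ and $h(0):=0$, the \textit{entropy kernel} is $\phi(\x)=\sum_ih(x_i)$ on the nonnegative orthant, and then
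\[
\D(\x,\bm y)={\textstyle\sum_i}\big(x_i\log(x_i/y_i)-x_i+y_i\big).
\]

We work under the standing hypotheses of \cite{yt}. Let $\mathcal C:=\dom P\cap\dom\phi$.

\begin{assumption}\label{assA}
The functions $\phi$, $P$ and $f$ are proper, closed and convex, and the following hold.
\begin{itemize}
\item[\textbf{A1.}] The closure of $\dom\phi$ is $\mathcal Q$, and $\phi$ is essentially smooth and strictly convex on $\inte\mathcal Q$.
\item[\textbf{A2.}] $\dom P$ meets $\inte\mathcal Q$.
\item[\textbf{A3.}] $f$ is finite on $\dom\phi$ and differentiable on $\inte\mathcal Q$. For some $L\geq0$ and some closed convex set $\mathcal X\supseteq\mathcal C$, we have $\mathcal D_f(\x,\bm y)\leq L\D(\x,\bm y)$ whenever $\x\in\mathcal X\cap\dom\phi$ and $\bm y\in\mathcal X\cap\inte\mathcal Q$.
\item[\textbf{A4.}] $F^*>-\infty$.
\item[\textbf{A5.}] Every subproblem \eqref{sub} has exactly one solution, and it belongs to $\inte\mathcal Q$.
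\end{itemize}
\end{assumption}

Whenever a minimizer $\x^*\in\dom\phi$ of \eqref{prob} has been fixed, we write $d_0:=\D(\x^*,\x^0)$. For $\rho\in[0,1]$, define the weights
\begin{equation}\label{omega}
\omega_0=\omega_1:=1,\qquad\omega_{m+1}:=\omega_m\max\Big\{\frac{m}{m+1},\,\rho\Big\}\quad(m\geq1).
\end{equation}

\begin{lemma}\label{lem-omega}
For $m\geq1$, we have $m\omega_m=\max_{1\leq i\leq m}i\rho^{i-1}\geq1$, where $0^0=1$. In particular, $\omega_m=\frac1m$ if $\rho\leq\frac12$, $\omega_m\leq\frac{1}{(1-\rho)m}$ if $\rho<1$, and $\omega_m=1$ if $\rho=1$.
\end{lemma}
\begin{proof}
When $m$ increases by one, $m\rho^{m-1}$ is multiplied by $\rho(m+1)/m$, and $m\omega_m$ is multiplied by the larger of this factor and $1$. The factor is nonincreasing in $m$, which gives the formula. The special cases follow from \eqref{omega} and $i\rho^{i-1}\leq1+\rho+\dots+\rho^{i-1}$.
\end{proof}

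\section{The last iterate of the iBPGM}\label{sec-last}

Algorithm \ref{alg} states the iBPGM with a mixed criterion (MiSC). Criterion (AbSC) implies (MiSC) with $\rho=0$, and (ReSC) is (MiSC) with $\varepsilon_k\equiv0$ and $\Delta^k\equiv0$.

\begin{algorithm}[ht]
\caption{The iBPGM with a mixed stopping criterion}\label{alg}
\textbf{Input:} $\x^0\in\mathcal X\cap\inte\mathcal Q$; $\lambda>0$ with $\ell:=1-L/\lambda\geq0$; $\sigma=\rho\ell$ with $\rho\in[0,1]$, where $\rho:=0$ if $\ell=0$; tolerances $\varepsilon_k\geq0$.\\[3pt]
\textbf{for} $k=1,2,\dots$ \textbf{do}
\begin{quote}
Solve \eqref{sub} approximately to get $\x^k\in\mathcal X\cap\inte\mathcal Q$, $\tx^k\in\mathcal C$, $\Delta^k\in\mathbb E$ and $\delta_k\geq0$ that satisfy \eqref{incl} and
\[
\textbf{(MiSC)}\qquad\lambda^{-1}\delta_k+d_k\leq\sigma D_k+\varepsilon_k.
\]
\end{quote}
\textbf{end for}
\end{algorithm}

From now on, $e(\uu):=\lambda^{-1}(F(\uu)-F^*)$ and $e_k:=e(\tx^k)\geq0$.

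\subsection{Convergence analysis}

The starting point is \cite[Lemma 3.1]{yt}, with the sign of the residual term retained.

\begin{lemma}\label{lem-step}
Under Assumption \ref{assA}, the iterates of Algorithm \ref{alg} satisfy, for all $k\geq1$ and $\uu\in\mathcal C$,
\begin{equation}\label{step}
e_k+(\ell-\sigma)D_k\leq e(\uu)+\D(\uu,\x^{k-1})-\D(\uu,\x^k)+\varepsilon_k+\lambda^{-1}\langle\Delta^k,\,\tx^k-\uu\rangle.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{incl},
\[
P(\tx^k)-P(\uu)\leq\langle\Delta^k-\nabla f(\x^{k-1}),\,\tx^k-\uu\rangle+\lambda\langle\nabla\phi(\x^k)-\nabla\phi(\x^{k-1}),\,\uu-\tx^k\rangle+\delta_k.
\]
The last inner product equals $\D(\uu,\x^{k-1})-\D(\uu,\x^k)-D_k+d_k$. Convexity of $f$ and A3 give $f(\tx^k)-f(\uu)\leq\langle\nabla f(\x^{k-1}),\tx^k-\uu\rangle+LD_k$. Add the two inequalities, divide by $\lambda$, and apply (MiSC).
\end{proof}

\begin{theorem}[\textbf{Last-iterate bound for the iBPGM}]\label{thm-upper}
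Let Assumption \ref{assA} hold, and consider a run of Algorithm \ref{alg}. Fix $\x\in\mathcal C$ and let $\kappa_k$ be the largest distance from $\tx^k$ to one of the points $\x,\tx^1,\dots,\tx^{k-1}$. Then, for every $n\geq1$,
\begin{equation}\label{upper}
F(\tx^n)-F^*\leq\omega_n\Big(\lambda\D(\x,\x^0)+n\big(F(\x)-F^*\big)\Big)+\sum_{k=1}^n\Big(\lambda\omega_{n-k}\,\varepsilon_k+\omega_{n-k+1}\,\kappa_k\|\Delta^k\|\Big).
\end{equation}
\end{theorem}
\begin{proof}
Set
\[
r_k:=\lambda^{-1}\kappa_k\|\Delta^k\|,\qquad G_k:=e_k+(\ell-\sigma)D_k-\varepsilon_k-r_k,\qquad T_j:={\textstyle\sum_{k=j+1}^n}G_k.
\]
Summing \eqref{step} with $\uu=\x$ over $k=1,\dots,n$ gives
\begin{equation}\label{T0}
T_0\leq n\,e(\x)+\D(\x,\x^0).
\end{equation}
Let $1\leq j<n$. Summing \eqref{step} with $\uu=\tx^j$ over $k=j+1,\dots,n$, and then using (MiSC), gives
\begin{equation}\label{Tj}
T_j\leq(n-j)e_j+d_j\leq(n-j)e_j+\sigma D_j+\varepsilon_j.
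\end{equation}
Both $e_j$ and $D_j$ also occur in $G_j=T_{j-1}-T_j$. To exploit this, put
\begin{equation}\label{pi}
\pi_j:=\frac{\omega_{n-j+1}}{\omega_{n-j}}=\max\Big\{\frac{n-j}{n-j+1},\,\rho\Big\}\leq1.
\end{equation}
Then $(1-\pi_j)(n-j)\leq\pi_j$ and $(1-\pi_j)\sigma\leq\pi_j(\ell-\sigma)$. Multiply \eqref{Tj} by $1-\pi_j$. Since $e_j\geq0$ and $D_j\geq0$, we get
\[
(1-\pi_j)T_j\leq\pi_j(G_j+\varepsilon_j+r_j)+(1-\pi_j)\varepsilon_j,
\]
which is the same as $T_j\leq\pi_j(T_{j-1}+r_j)+\varepsilon_j$. Equivalently,
\[
\omega_{n-j}T_j\leq\omega_{n-j+1}T_{j-1}+\omega_{n-j}\,\varepsilon_j+\omega_{n-j+1}\,r_j.
\]
Moreover, $T_{n-1}=G_n$ yields $e_n\leq\omega_1T_{n-1}+\omega_0\varepsilon_n+\omega_1r_n$. Chaining these inequalities, we obtain
\begin{equation}\label{tail}
e_n\leq\omega_{n-j}T_j+\sum_{k=j+1}^n\big(\omega_{n-k}\,\varepsilon_k+\omega_{n-k+1}\,r_k\big),\qquad0\leq j<n.
\end{equation}
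The case $j=0$ together with \eqref{T0} is \eqref{upper}.
\end{proof}

\begin{corollary}[\textbf{Rates under (ReSC) and (AbSC)}]\label{cor-rates}
Let Assumption \ref{assA} hold, and let \eqref{prob} have a minimizer $\x^*\in\dom\phi$.
\begin{itemize}
\item[{\rm(i)}] Under (ReSC) with any $0\leq\sigma<1-L/\lambda$,
\[
F(\tx^n)-F^*\leq\lambda\omega_nd_0\leq\frac{\lambda d_0}{(1-\rho)n}\qquad\mbox{and}\qquad F(\tx^n)-F^*=o(1/n).
\]
\item[{\rm(ii)}] Under (AbSC), assume that $\Delta^k\equiv0$ or that $\{\tx^k\}$ is bounded. If $\sum\varepsilon_k<\infty$ and $\varepsilon_k=\mathcal O(1/(k\log k))$, then $F(\tx^n)-F^*=\mathcal O(1/n)$. If $\varepsilon_k=\mathcal O(k^{-p})$, then $F(\tx^n)-F^*$ is $o(1/n)$ for $p>1$, and $\mathcal O(n^{-p}\log n)$ for $0<p\leq1$.
\end{itemize}
\end{corollary}
\begin{proof}
The explicit bounds in (i) are \eqref{upper} with $\x=\x^*$ and Lemma \ref{lem-omega}. In both statements $r_k=\mathcal O(\varepsilon_k)$, where $\varepsilon_k\equiv0$ in (i). Let $S_n:=\sum_{k=1}^n(e_k+(\ell-\sigma)D_k)$. This sequence is nondecreasing, and $S_n=\mathcal O(1+\sum_{k\leq n}\varepsilon_k)$ by \eqref{T0}. Taking $j=\lfloor n/2\rfloor$ in \eqref{tail} and using $\omega_m=\mathcal O(1/m)$ gives
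\[
e_n=\mathcal O\Big(\frac{S_n-S_{\lfloor n/2\rfloor}}{n}+\log n\cdot\max_{n/2<k\leq n}\varepsilon_k\Big).
\]
If $\sum\varepsilon_k<\infty$, then $S_n$ converges and the first term is $o(1/n)$. If $\varepsilon_k=\mathcal O(k^{-p})$ with $p\leq1$, the first term is $\mathcal O(n^{-p}\log n)$. All claims follow.
\end{proof}

\subsection{Exactness of the bound}

We now show that the summed one-step inequalities capture everything that can happen when $\Delta^k\equiv0$ and $\delta_k\equiv0$. Fix $n\geq1$. An \textit{array} consists of nonnegative numbers $\hat d_0$ and $(\hat e_k,\hat D_k,\hat d_k)$, $1\leq k\leq n$. Put $\hat e_0:=0$ and $\hat G_k:=\hat e_k+\ell\hat D_k-\hat d_k$. We call the array \textit{admissible} if
\begin{equation}\label{adm}
B_j^m:=\hat d_j-\sum_{k=j+1}^m(\hat G_k-\hat e_j)\geq0\qquad\mbox{for all }0\leq j\leq m\leq n.
\end{equation}
The admissible arrays form a convex cone.

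\begin{lemma}[\textbf{Realization with the entropy kernel}]\label{lem-real}
Let $\lambda>0$ and $0\leq L\leq\lambda$, and take an admissible array with $\hat e_1,\dots,\hat e_n>0$. For each $\eta\in(0,1)$, there are a problem over a polytope in $\mathbb R^{2n+2}$ that satisfies Assumption \ref{assA} with the entropy kernel and the constant $L$, a minimizer $\x^*\in\dom\phi$, and $n$ iterations that satisfy \eqref{incl} with $\Delta^k=0$ and $\delta_k=0$, such that, as $\eta\to0$,
\[
(e_k,D_k,d_k)\to(\hat e_k,\hat D_k,\hat d_k)\quad(1\leq k\leq n)\qquad\mbox{and}\qquad\limsup d_0\leq\hat d_0.
\]
\end{lemma}
\begin{proof}
\textit{The problem.} Write $\x=(\bm v,\bm w)$, with both blocks indexed by $0,\dots,n$. Let $\phi$ be the entropy kernel and $\mathcal X=\mathbb R^{2n+2}$. On the nonnegative orthant, define
\[
f(\bm v,\bm w):=L\sum_{j=0}^n\big(h(v_j)+h(w_j)-h(v_j+w_j)\big)=L\sum_{j=0}^n\Big(v_j\log\frac{v_j}{v_j+w_j}+w_j\log\frac{w_j}{v_j+w_j}\Big),
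\]
and let $f=\infty$ elsewhere. The function $f$ is convex by the joint convexity of $(s,t)\mapsto s\log(s/t)$. The function $L\phi-f=L\sum_jh(v_j+w_j)$ is convex on the orthant too, so A3 holds. Let $\mathcal S$ be the simplex with vertices $\bm p^j:=(\eta\bm 1_j,\,\eta^2\bm 1)$, $0\leq j\leq n$, and set
\[
P(\bm v,\bm w):=\lambda\eta^{-1}{\textstyle\sum_j}\hat e_jv_j+\iota_{\mathcal S}(\bm v,\bm w).
\]
The set $\mathcal S$ is compact and contains a positive point. Since $h$ is strictly convex and $h'(0+)=-\infty$, the rest of Assumption \ref{assA} holds and a minimizer $\x^*$ exists.

\textit{The iterates.} Let $K:=\max_k|\hat G_k|$, and extend \eqref{adm} by $B_j^m:=\hat D_j+K(j-1-m)$ for $0\leq m<j$. Define $\tx^k:=\bm p^k$ and $\x^m:=(\bm v^m,\bm w^m)$, where
\[
v_j^m:=\eta\exp(-B_j^m/\eta)\in(0,\eta],\qquad
w_j^m:=\begin{cases}2\eta-v_j^m,&j=m+1,\\ v_j^m,&j\neq m+1.\end{cases}
\]
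Fix $1\leq k\leq n$. The partial derivative of $f$ with respect to $v_j$ is $L\log\frac{v_j}{v_j+w_j}$. At $\x^{k-1}$, it equals $-L\log2$ for $j\neq k$ and $-L\log2-L\hat D_k/\eta$ for $j=k$. Consider the function
\[
\lambda^{-1}\Big(P+\big\langle\nabla f(\x^{k-1})+\lambda\big(\nabla\phi(\x^k)-\nabla\phi(\x^{k-1})\big),\,\cdot\,\big\rangle\Big),
\]
which is linear on $\mathcal S$. Up to an additive constant that does not depend on $j$, its value at $\bm p^j$ is
\[
\begin{cases}
\hat e_j+B_j^{k-1}-B_j^k=\hat G_k,&j<k,\\
\hat e_k+\hat D_k-\hat d_k-(1-\ell)\hat D_k=\hat G_k,&j=k,\\
\hat e_j+K\geq\hat G_k,&j>k.
\end{cases}
\]
So $\tx^k=\bm p^k$ minimizes it. This is \eqref{incl} with $\Delta^k=0$ and $\delta_k=0$.

\textit{The limits.} All coordinates of $\x^m$ are at most $2\eta$, and $\log(\eta^2/w_i^m)=\mathcal O(1/\eta)$. Hence
\[
\D(\bm p^j,\x^m)=\eta\log(\eta/v_j^m)+\eta^2{\textstyle\sum_i}\log(\eta^2/w_i^m)+\mathcal O(\eta)=B_j^m+\mathcal O(\eta).
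\]
Since $B_k^{k-1}=\hat D_k$ and $B_k^k=\hat d_k$, we get $D_k\to\hat D_k$ and $d_k\to\hat d_k$. On $\mathcal S$, we have $|f|\leq L\log2\sum_j(v_j+w_j)=\mathcal O(\eta)$. Thus $F^*=\mathcal O(\eta)$ and $e_k\to\hat e_k$. Finally, write $\x^*=\sum_jt_j\bm p^j$ as a convex combination. Then $\sum_jt_j\hat e_j=\mathcal O(\eta)$, so $t_j=\mathcal O(\eta)$ for $j\geq1$. By convexity, $d_0\leq\sum_jt_j\D(\bm p^j,\x^0)=\hat d_0+\mathcal O(\eta)$.
\end{proof}

\begin{theorem}[\textbf{Exact worst case of the iBPGM}]\label{thm-exact}
Fix $n\geq1$, $\Gamma>0$, and parameters $L$, $\lambda$, $\rho$, $\varepsilon_1,\dots,\varepsilon_n$ as in Algorithm \ref{alg}, with $\sigma+\varepsilon_k>0$ for each $k$. Consider all problems that satisfy Assumption \ref{assA} with the constant $L$, and all runs with $\Delta^k\equiv0$ and $\D(\x^*,\x^0)\leq\Gamma$ for some minimizer $\x^*$. The supremum of $F(\tx^n)-F^*$ over them equals
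\begin{equation}\label{Wn}
W_n:=\lambda\Big(\omega_n\Gamma+\sum_{k=1}^n\omega_{n-k}\,\varepsilon_k\Big).
\end{equation}
The supremum is the same if only the entropy kernel in $\mathbb R^{2n+2}$ and $\delta_k\equiv0$ are allowed.
\end{theorem}
\begin{proof}
By Theorem \ref{thm-upper}, the supremum is at most $W_n$. For the converse, take $\pi_k$ from \eqref{pi} and define $T_0:=\Gamma$, $T_k:=\pi_kT_{k-1}+\varepsilon_k$ for $1\leq k<n$, and $T_n:=0$. Call an index $1\leq k<n$ \textit{early} if $\frac{n-k}{n-k+1}\geq\rho$, and \textit{late} otherwise. Late indices occur only if $\rho>\frac12$, and then $\ell>0$. Let $\mathcal A$ be the array with $\hat d_0:=\Gamma$ and
\[
(\hat e_k,\hat D_k,\hat d_k):=\begin{cases}
\big(T_{k-1}/(n-k+1),\;0,\;\varepsilon_k\big),&k\mbox{ early},\\
\big(0,\;T_{k-1}/\ell,\;T_k\big),&k\mbox{ late},\\
\big(T_{n-1}+\varepsilon_n,\;0,\;\varepsilon_n\big),&k=n.
\end{cases}
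\]
In all three cases, $\hat d_k=\sigma\hat D_k+\varepsilon_k$ and $\hat G_k=T_{k-1}-T_k$. Unrolling the recursion for $T_k$ gives $\lambda\hat e_n=W_n$.

We check that $\mathcal A$ is admissible. We have $B_j^m=\hat d_j-T_j+T_m+(m-j)\hat e_j$. If $j=0$ or $j$ is late, this equals $T_m\geq0$. Also, $B_n^n=\varepsilon_n\geq0$. If $j$ is early, then $T_j=(n-j)\hat e_j+\varepsilon_j$, and so $B_j^m=T_m-(n-m)\hat e_j$. This vanishes for $m=n$. It is nonnegative for $j\leq m<n$, because $T_m/(n-m)$ is nondecreasing in $m$ by \eqref{pi} and equals $\hat e_j$ at $m=j-1$.

It remains to create some slack. Let $\mathcal A'$ be the array with entries $\hat d_0'=n(n+1)$ and $(\hat e_k',\hat D_k',\hat d_k')=(n+1-k,1,0)$. It is admissible, because $\hat G_k'\leq n+2-k$ is at most $n+1$, and is at most $\hat e_j'$ for $1\leq j<k$. For small $\zeta>0$, the array $(1-\zeta)\mathcal A+\zeta^2\mathcal A'$ is therefore admissible. Its entries satisfy
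\[
\hat e_k>0,\qquad\hat d_0<\Gamma,\qquad\sigma\hat D_k+\varepsilon_k-\hat d_k=\sigma\zeta^2+\zeta\varepsilon_k>0.
\]
Apply Lemma \ref{lem-real} to it. For small $\eta$, the resulting run satisfies (MiSC) and $d_0\leq\Gamma$. Letting $\eta\to0$ and then $\zeta\to0$ gives $F(\tx^n)-F^*\to W_n$.
\end{proof}

\begin{corollary}[\textbf{Sharp tolerance conditions}]\label{cor-sharp}
Let $\{\varepsilon_k\}$ be nonincreasing, with $\sigma+\varepsilon_k>0$ for all $k$. Then $W_n=\mathcal O(1/n)$ if and only if
\[
\rho<1,\qquad{\textstyle\sum_k}\varepsilon_k<\infty\qquad\mbox{and}\qquad\varepsilon_k=\mathcal O\big(1/(k\log k)\big).
\]
\end{corollary}
\begin{proof}
If $\rho=1$, then $W_n\geq\lambda\Gamma$. From $\omega_m\geq1/m$ we get $nW_n\geq\lambda\sum_{k\leq n}\varepsilon_k$ and $W_n\geq\lambda\varepsilon_n\log n$. This proves necessity. For sufficiency, split the sum in \eqref{Wn} at $k=n/2$ and use Lemma \ref{lem-omega}.
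\end{proof}

\begin{remark}[\textbf{Comments on the threshold $\rho=\frac12$}]
For $\rho\leq\frac12$, \cite[Theorem 3.2(iii)]{yt} gives the bound $\lambda d_0/((1-\rho)n)$. Corollary \ref{cor-rates} extends that bound to all $\rho<1$, and improves it to $\lambda d_0/n$ on the original range. By Theorem \ref{thm-exact}, the value $\frac12$ does have a meaning: it is the largest $\rho$ for which (ReSC) costs nothing in the worst case. Between $\frac12$ and $1$ only the constant deteriorates, and at $\rho=1$ no uniform rate is left.
\end{remark}

\section{A full relative stopping criterion}\label{sec-full}

In this section the residual $\Delta^k$ is controlled by the step $D_k$, through a function of the following type.

\begin{definition}[\textbf{Gauge}]
A gauge is a continuous nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ such that $\psi(0)=0$, $\psi(t)/t\to\infty$ as $t\downarrow0$, and $\psi(t)/t\to0$ as $t\to\infty$. For $s>0$, we set
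\[
\psi^\sharp(s):=\max_{t\geq0}\,\{\psi(t)-st\}.
\]
\end{definition}

The maximum is positive and is attained at some $t>0$. The function $\psi^\sharp$ is nonincreasing, so by the integral test the convergence of $\sum_{k\geq1}\psi^\sharp(sk)$ does not depend on $s>0$. If $\psi(t)=ct^q$ with $0<q<1$, then $\psi^\sharp(s)$ is a constant multiple of $s^{-q/(1-q)}$. For $q=\frac12$, it is $c^2/(4s)$.

Let $0\leq\sigma<\ell$. We run Algorithm \ref{alg} with $\varepsilon_k\equiv0$ and the full relative criterion
\[
\textbf{(FuSC)}\qquad\|\Delta^k\|\leq\lambda\psi(D_k)\quad\mbox{and}\quad\lambda^{-1}\delta_k+d_k\leq\sigma D_k.
\]
Set $a:=(\ell-\sigma)/4\in(0,\frac14]$, and define the moving averages $\uu^1:=\tx^1$ and $\uu^k:=(1-a)\uu^{k-1}+a\tx^k\in\mathcal C$ for $k\geq2$. They do not enter the subproblems. To keep the residual from undoing the progress of a step, we assume the following.

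\begin{assumption}\label{assB}
At least one of the following two conditions holds.
\begin{itemize}
\item[\textbf{B1.}] For some $\mu>0$, we have $\D(\x,\bm y)\geq\frac\mu2\|\x-\bm y\|^2$ for all $\x\in\mathcal C$ and $\bm y\in\mathcal X\cap\inte\mathcal Q$, and $\psi(t)\leq a\sqrt{\mu t}$ for all $t\geq0$.
\item[\textbf{B2.}] For $k\geq2$, the accepted point also passes the test $\langle\Delta^k,\,\tx^k-\uu^{k-1}\rangle\leq2a\lambda D_k$.
\end{itemize}
\end{assumption}

Under B1, nothing beyond (FuSC) has to be checked. The kernel condition in B1 holds for the quadratic kernel, and for the entropy kernel when $\mathcal X$ is bounded. Condition B2 is a computable safeguard that is available for every kernel and every gauge. A subsolver meets both (FuSC) and B2 in finitely many steps if it drives $\Delta^k$, $\delta_k$ and $d_k$ to zero while its candidates $\tx^k$ stay bounded and $D_k$ stays away from zero. Every run under (ReSC) satisfies both (FuSC) and B2.

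\subsection{Convergence analysis}

The key estimate shows that the $k$th step is paid for with weight $k$, although \eqref{step} charges it only with a constant weight. Let
\[
S_n:={\textstyle\sum_{k=1}^n}(e_k+4aD_k),\qquad M:=7/a^3.
\]
Define $\bar e_1:=e_1$, $\bar e_k:=(1-a)\bar e_{k-1}+ae_k$ for $k\geq2$, and
\[
\Phi_k:=\bar e_k+a\D(\uu^k,\x^k)\geq ae_k.
\]

\begin{lemma}\label{lem-key}
Let Assumptions \ref{assA} and \ref{assB} and (FuSC) hold. Then $\Phi_k\leq\Phi_{k-1}-\frac{a^2}2D_k$ for $k\geq2$, and for all $n\geq1$,
\begin{equation}\label{key}
\sum_{k=1}^n\Phi_k\leq\frac3aS_n,\qquad ne_n+\sum_{k=1}^nkD_k\leq MS_n.
\end{equation}
\end{lemma}
\begin{proof}
Let $k\geq2$ and $H_k:=\D(\uu^{k-1},\x^k)$. We claim that
\begin{equation}\label{res}
\lambda^{-1}\langle\Delta^k,\,\tx^k-\uu^{k-1}\rangle\leq2aD_k+\tfrac a2(d_k+H_k).
\end{equation}
This is clear under B2. Under B1, we have $\lambda^{-1}\|\Delta^k\|\leq a\sqrt{\mu D_k}$ and $\|\tx^k-\uu^{k-1}\|\leq\sqrt{2d_k/\mu}+\sqrt{2H_k/\mu}$, and \eqref{res} follows from $\sqrt{2st}\leq s+t/2$.

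By convexity, $e(\uu^{k-1})\leq\bar e_{k-1}$. So \eqref{step} with $\uu=\uu^{k-1}$ and \eqref{res} yield
\[
e_k-\bar e_{k-1}\leq\D(\uu^{k-1},\x^{k-1})-H_k-2aD_k+\tfrac a2(d_k+H_k).
\]
Convexity also gives $\D(\uu^k,\x^k)\leq(1-a)H_k+ad_k$. Since $d_k\leq D_k$, we conclude that
\begin{equation}\label{desc}
\begin{aligned}
\Phi_k-\Phi_{k-1}&=a\big(e_k-\bar e_{k-1}+\D(\uu^k,\x^k)-\D(\uu^{k-1},\x^{k-1})\big)\\
&\leq a^2\big(-\tfrac12H_k+\tfrac32d_k-2D_k\big)\leq-\tfrac{a^2}2(H_k+D_k).
\end{aligned}
\end{equation}

Next, $\D(\uu^k,\x^k)\leq H_k+D_k$, so \eqref{desc} gives $a\sum_{k\geq2}\D(\uu^k,\x^k)\leq2\Phi_1/a$. Summing the geometric weights in $\bar e_k$ gives $\sum_{k=1}^n\bar e_k\leq e_1/a+\sum_{k=2}^ne_k$. As $\Phi_1=e_1+ad_1\leq e_1+4aD_1$, we obtain
\[
\sum_{k=1}^n\Phi_k\leq\sum_{k=2}^ne_k+\frac{e_1}{a}+ad_1+\frac{2\Phi_1}a\leq\sum_{k=2}^ne_k+\frac{3\Phi_1}a\leq\frac3aS_n.
\]
On the other hand, summation by parts and \eqref{desc} give
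\[
\sum_{k=1}^n\Phi_k=n\Phi_n+\sum_{k=2}^n(k-1)(\Phi_{k-1}-\Phi_k)\geq\frac{a^2}2\Big(ne_n+\sum_{k=1}^n(k-1)D_k\Big).
\]
Together with $\sum_{k\leq n}D_k\leq S_n/(4a)$, this proves \eqref{key}.
\end{proof}

\begin{theorem}[\textbf{Convergence rate under (FuSC)}]\label{thm-full}
Let Assumptions \ref{assA} and \ref{assB} and (FuSC) hold with $0\leq\sigma<1-L/\lambda$, and let $\x^*\in\dom\phi$ be a minimizer of \eqref{prob}.
\begin{itemize}
\item[{\rm(i)}] If $R>0$ and $\|\tx^k-\x^*\|\leq R$ for $1\leq k\leq n$, then
\begin{equation}\label{fullup}
F(\tx^n)-F^*\leq\frac{\lambda M}{n}\Big(d_0+R\sum_{k=1}^n\psi^\sharp\Big(\frac{k}{MR}\Big)\Big).
\end{equation}
For $\psi(t)=c\sqrt t$, the right-hand side is at most $\frac{\lambda M}n\big(d_0+\frac14Mc^2R^2(1+\log n)\big)$.
\item[{\rm(ii)}] The sequence $\{\tx^k\}$ is bounded if the solution set of \eqref{prob} is bounded. It is also bounded, whatever the solution set, if B1 holds and $\psi(t)\leq ct^q$ for some $c>0$ and $q\in(\frac12,1)$.
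\item[{\rm(iii)}] If $\{\tx^k\}$ is bounded and $\sum_k\psi^\sharp(k)<\infty$, then $\sum kD_k<\infty$, $\sum\|\Delta^k\|<\infty$ and $F(\tx^n)-F^*=o(1/n)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $R_k:=\|\tx^k-\x^*\|$. Summing \eqref{step} with $\uu=\x^*$ gives
\begin{equation}\label{Sn}
S_n+\D(\x^*,\x^n)\leq d_0+{\textstyle\sum_{k=1}^n}R_k\psi(D_k).
\end{equation}

\textit{Statement (i).} By \eqref{key} and \eqref{Sn}, $ne_n\leq Md_0+\sum_{k=1}^n\big(MR\psi(D_k)-kD_k\big)$. The $k$th summand is at most $MR\,\psi^\sharp(k/(MR))$.

\textit{Statement (ii).} By Lemma \ref{lem-key}, $e_k\leq\Phi_1/a$ for all $k$. A closed convex function with a nonempty bounded set of minimizers has bounded level sets. Applied to $F+\iota_{\mathcal Q}$, this proves the first claim.

For the second claim, Lemma \ref{lem-key} gives $\sum D_k<\infty$, so $d_k\leq D_k\to0$. Under B1, $R_n^2\leq\frac4\mu(d_n+\D(\x^*,\x^n))$. Hence, by \eqref{key} and \eqref{Sn}, there is a constant $C>0$ such that
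\begin{equation}\label{Rn}
R_n^2\leq C+\frac4\mu\sum_{k=1}^n\xi_k,\qquad\xi_k:=cR_kD_k^q-\frac{kD_k}M.
\end{equation}
Write $cD_k^q=c_k\sqrt{D_k}$, where $c_k:=cD_k^{q-1/2}\to0$. Then $\xi_k\leq Mc_k^2R_k^2/(4k)$. Thus $R_n^2\leq V_n:=C+\sum_{k\leq n}\alpha_kR_k^2$ with $0\leq\alpha_k=o(1/k)$. For large $n$ this gives $V_n\leq V_{n-1}/(1-\alpha_n)$, and therefore $R_n\leq n^{o(1)}$. Now maximize $\xi_k$ over $D_k$. For some constant $C'$,
\[
\xi_k\leq C'R_k^{1/(1-q)}k^{-q/(1-q)}.
\]
The right-hand side is summable because $q/(1-q)>1$. By \eqref{Rn}, $\{R_n\}$ is bounded.

\textit{Statement (iii).} Let $R>0$ bound all $R_k$. We have $\psi(D_k)\leq\frac{k}{2MR}D_k+\psi^\sharp\big(\frac{k}{2MR}\big)$. Inserting this into \eqref{Sn} and using \eqref{key} gives
\[
S_n\leq d_0+\tfrac12S_n+R\,{\textstyle\sum_{k\geq1}}\psi^\sharp\big(k/(2MR)\big).
\]
So $\{S_n\}$ is bounded. By \eqref{key}, $\sum kD_k<\infty$, and hence $\sum\psi(D_k)<\infty$. Also $\sum\Phi_k<\infty$. Since $\{\Phi_k\}$ is nonincreasing, $n\Phi_n\to0$, and thus $ne_n\to0$.
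\end{proof}

\subsection{A matching lower bound}

The sum in \eqref{fullup} cannot be removed, and averaging the iterates or selecting the best one does not help. In the example below, the steps are made in coordinates of negligible size. The residuals that these steps permit are then spent on holding back the one coordinate that matters.

\begin{theorem}[\textbf{Lower bound under (FuSC)}]\label{thm-fulllow}
Let $\psi$ be a gauge, $n\geq1$, $\lambda>L\geq0$, $0\leq\sigma<\ell$ and $\nu\in(0,1]$. Take $f=0$, $\phi(\x)=\nu\sum_{j=0}^nh(x_j)$ and $\mathcal X=[0,1]^{n+1}$. There are a polyhedral function $P$ for which Assumption \ref{assA} holds, a minimizer $\x^*$, and $n$ iterations that satisfy \eqref{incl} and (FuSC) with $\tx^k=\x^k$ and $\delta_k=0$, such that $d_0\leq1$, $\|\x^k-\x^*\|\leq1$ for all $k\leq n$, and
\begin{equation}\label{fulllow}
F(\x)-F^*\geq\frac{\lambda}{4n}\sum_{k=1}^n\psi^\sharp(4k)\qquad\mbox{for every }\x\in\mathrm{conv}\{\x^0,\dots,\x^n\}.
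\end{equation}
If $\nu=1$ and $\psi(t)\leq a\sqrt t$, then B1 holds with $\mu=1$. For any gauge, B2 holds when $\nu$ is small enough.
\end{theorem}
\begin{proof}
\textit{Scalar data.} Let $\beta_k:=\psi^\sharp(4k)$, and choose $b_k>0$ with $\psi(b_k)=\beta_k+4kb_k$. For $k\geq2$, we have $\beta_{k-1}\geq\psi(b_k)-4(k-1)b_k=\beta_k+4b_k$. Hence $4\sum_{k=m+1}^nb_k\leq\beta_m$ for $m\geq1$. Define
\[
G:=\frac1{2n}\sum_{k=1}^n\beta_k,\qquad G_k:=G+2\sum_{i=k}^nb_i\quad(1\leq k\leq n+1),\qquad T_m:=1+\sum_{k=1}^m\big(\psi(b_k)-G_k\big).
\]
Then $T_0=1$, and for $1\leq m\leq n$,
\[
T_m-1=\sum_{k=1}^m(\beta_k+2kb_k)-2m\sum_{k=m+1}^nb_k-mG\geq\sum_{k=1}^m\beta_k-\frac{m\beta_m}2-mG\geq0.
\]
The last inequality holds because $\{\beta_k\}$ is nonincreasing, so that each subtracted term is at most $\frac12\sum_{k\leq m}\beta_k$.

\textit{The iterates and the problem.} For small $\eta>0$ and $0\leq m\leq n$, define $\x^m\in\mathcal X$ by
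\[
x_0^m:=\exp(-T_m/\nu)<\tfrac25,\qquad
x_j^m:=\begin{cases}\eta,&1\leq j\leq m,\\[2pt]
\eta\exp\Big(-1-\dfrac{b_j+G_1(j-1-m)}{\nu\eta}\Big),&j>m.\end{cases}
\]
Let $\Delta^k:=-\lambda\psi(b_k)\bm 1_0$ and $\bm s^k:=\nabla\phi(\x^k)-\nabla\phi(\x^{k-1})-\lambda^{-1}\Delta^k$. A direct computation gives
\[
s_0^k=G_k,\qquad s_j^k=0\ \ (1\leq j<k),\qquad s_k^k=\nu+b_k/\eta,\qquad s_j^k=G_1/\eta\ \ (j>k).
\]
Set
\[
A_k(\x):=\langle\bm s^k,\,\bm 1_0-\x\rangle,\qquad P:=\lambda\max\{0,A_1,\dots,A_n\}+\iota_{\mathcal X}.
\]
Then $\x^*:=\bm 1_0$ is a minimizer and $F^*=0$. Assumption \ref{assA} holds; for A5, note that $P$ is Lipschitz continuous on the compact set $\mathcal X$ and that $h'(0+)=-\infty$.

\textit{The inclusion.} Condition \eqref{incl} reads $-\lambda\bm s^k\in\partial P(\x^k)$, so it suffices to show that $A_k$ attains the maximum at $\x^k$. For $i<k$, the $k$th coordinate gives $A_i(\x^k)\leq G_i-G_1\leq0$. For $i>k$, we have $A_i(\x^k)\leq G_{k+1}(1-x_0^k)$. Finally, as $\eta\to0$,
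\[
A_k(\x^k)=(G_{k+1}+2b_k)(1-x_0^k)-b_k-o(1).
\]
Since $1-x_0^k>\frac35$, this exceeds $G_{k+1}(1-x_0^k)>0$ for small $\eta$. So \eqref{incl} holds.

\textit{The criterion.} Keeping only the $k$th coordinate in $D_k$, we get
\[
D_k\geq\nu\big(\eta\log(\eta/x_k^{k-1})-\eta\big)=b_k.
\]
Hence $\|\Delta^k\|\leq\lambda\psi(D_k)$, and (FuSC) holds because $d_k=\delta_k=0$. The statement on B1 follows from $h''\geq1$ on $(0,1]$. As for B2,
\[
\langle\Delta^k,\,\x^k-\uu^{k-1}\rangle\leq\lambda\psi(b_k)u_0^{k-1}\leq\lambda\psi(b_k)\exp(-1/\nu).
\]
The numbers $b_k$ do not depend on $\nu$, so this is at most $2a\lambda b_k\leq2a\lambda D_k$ for small $\nu$.

\textit{The estimates.} For small $\eta$, we have $d_0=1-\nu(1-\sum_jx_j^0)\leq1$ and $\|\x^m-\x^*\|^2\leq(1-x_0^m)^2+n\eta^2\leq1$. Since $x_n^m\leq\eta$, we also have
\[
A_n(\x^m)\geq\tfrac35(G+2b_n)-b_n-\nu\eta\geq G/2,\qquad0\leq m\leq n.
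\]
As $A_n$ is affine and $F\geq\lambda A_n$, this proves \eqref{fulllow}.
\end{proof}

Comparing \eqref{fullup} with \eqref{fulllow} gives the following characterization.

\begin{corollary}[\textbf{Gauges that preserve the rate}]\label{cor-gauge}
Fix $\lambda$, $L$, $\sigma<\ell$ and a gauge $\psi$. Consider the supremum of $F(\tx^n)-F^*$ over all problems and runs that satisfy Assumptions \ref{assA} and \ref{assB} and (FuSC), with $d_0\leq1$ and $\|\tx^k-\x^*\|\leq1$ for $k\leq n$. It is $\mathcal O(1/n)$ if and only if $\sum_k\psi^\sharp(k)<\infty$. For $\psi(t)=ct^q$, it is
\[
\Theta\big(n^{-q/(1-q)}\big)\ \mbox{ if }0<q<\tfrac12,\qquad
\Theta\big(n^{-1}\log n\big)\ \mbox{ if }q=\tfrac12,\qquad
\Theta\big(n^{-1}\big)\ \mbox{ if }\tfrac12<q<1.
\]
\end{corollary}

\begin{remark}[\textbf{Comments on the logarithm}]
The logarithm in Theorem \ref{thm-fulllow} is caused by the kernel. To see this, take $\phi=\frac12\|\cdot\|^2$ and $\psi(t)=a\sqrt t$, and consider a bounded run with $\tx^k=\x^k$. Inequality \eqref{step} with $\uu=\x^*$ gives $e_k=\mathcal O(\sqrt{D_k})$, and with $\uu=\x^{k-1}$ it gives $D_k\leq e_{k-1}-e_k$ for $k\geq2$. The resulting classical recursion $e_k^2=\mathcal O(e_{k-1}-e_k)$ yields $e_n=\mathcal O(1/n)$. For the entropy kernel, a short step does not certify a small error.
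\end{remark}

\begin{remark}[\textbf{Comments on the inertial variant}]
Gauges also remove the requirement $\Delta^k=0$ from the inertial method \cite[Algorithm 2]{yt}, by a much simpler argument. Here we use the notation and indexing of \cite[Section 4]{yt}. That method applies \eqref{incl} to a pair $(\z^{k+1},\tz^{k+1})$, with center $\z^k$, proximal parameter $\lambda\theta_k^{\gamma-1}$, and the gradient taken at $(1-\theta_k)\x^k+\theta_k\z^k$. It then sets $\x^{k+1}=(1-\theta_k)\x^k+\theta_k\tz^{k+1}$. Its parameters satisfy $\theta_0=1$, $\theta_k=\mathcal O(1/k)$ and $(1-\theta_k)\theta_k^{-\gamma}\leq\theta_{k-1}^{-\gamma}$. Write $D_k':=\D(\tz^{k+1},\z^k)$ and $d_k':=\D(\tz^{k+1},\z^{k+1})+\lambda^{-1}\theta_k^{1-\gamma}\delta_k$. Under \cite[Assumptions A and C]{yt}, with constants $\tau$ and $\gamma$, the proof of \cite[Lemma 4.2]{yt} shows that
\begin{align*}
\theta_k^{-\gamma}e(\x^{k+1})+\D(\x^*,\z^{k+1})&\leq\theta_k^{-\gamma}(1-\theta_k)e(\x^k)+\D(\x^*,\z^k)\\
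&\quad-(1-\tau L/\lambda)D_k'+d_k'+\lambda^{-1}\theta_k^{1-\gamma}|\langle\Delta^k,\,\tz^{k+1}-\x^*\rangle|.
\end{align*}
Suppose that $d_k'\leq\sigma D_k'$ with $g:=1-\tau L/\lambda-\sigma>0$, that $\|\Delta^k\|\leq\lambda\theta_k^{\gamma-1}\psi(\theta_kD_k')$, and that $\|\tz^{k+1}-\x^*\|\leq R$. Then the second line is at most $R\psi^\sharp(g/(R\theta_k))$, and telescoping gives
\[
F(\x^{n+1})-F^*\leq\lambda\theta_n^\gamma\Big(\D(\x^*,\z^0)+R\sum_{k=0}^n\psi^\sharp\Big(\frac{g}{R\theta_k}\Big)\Big).
\]
So the rate $\mathcal O(1/n^\gamma)$ is retained when $\sum_k\psi^\sharp(k)<\infty$. We do not claim that this condition is necessary for the inertial method.
\end{remark}

\section{Concluding remarks}\label{sec-con}

We have computed the exact worst-case error of the last iterate of the residual-free iBPGM. It shows that the rate $\mathcal O(1/n)$ holds for every admissible relative tolerance, and for absolute tolerances $k^{-p}$ precisely when $p>1$. We have also shown that the relative criterion can accommodate a nonzero residual, and we have determined the price of doing so for every gauge.

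Two questions remain. First, our lower bounds use a dimension that grows with $n$, and we do not know whether the logarithm in Corollary \ref{cor-gauge} can occur along a single run on a fixed finite dimensional problem. Second, for the inertial variant we have only a sufficient condition on the residuals, and a matching lower bound is missing.

\begin{thebibliography}{99}

\bibitem{ao} J.~M. Aguirre and D.~M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.

\bibitem{btb} M.~Barr\'e, A.~B. Taylor, and F.~Bach. Principled analyses and design of first-order methods with inexact proximal operators. \textit{Math. Program.}, 201:185--230, 2023.

\bibitem{bbt} H.~H. Bauschke, J.~Bolte, and M.~Teboulle. A descent lemma beyond Lipschitz gradient continuity: First-order methods revisited and applications. \textit{Math. Oper. Res.}, 42(2):330--348, 2017.

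\bibitem{bgk} Y.~Bello-Cruz, M.~L.~N. Gon\c{c}alves, and N.~Krislock. On FISTA with a relative error rule. \textit{Comput. Optim. Appl.}, 84:295--318, 2023.

\bibitem{bgmm} Y.~Bello-Cruz, M.~L.~N. Gon\c{c}alves, J.~G. Melo, and C.~Mohr. A relative inexact proximal gradient method with an explicit linesearch. arXiv:2404.10987, 2024.

\bibitem{dtdb} R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \textit{Math. Program.}, 194:41--83, 2022.

\bibitem{dt} Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. \textit{Math. Program.}, 145:451--482, 2014.

\bibitem{es} J.~Eckstein and P.~J.~S. Silva. A practical relative error criterion for augmented Lagrangians. \textit{Math. Program.}, 141:319--348, 2013.

\bibitem{hlpr} N.~J.~A. Harvey, C.~Liaw, Y.~Plan, and S.~Randhawa. Tight analyses for non-smooth stochastic gradient descent. In \textit{Conference on Learning Theory}, 2019.

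\bibitem{lz} Z.~Liu and Z.~Zhou. Revisiting the last-iterate convergence of stochastic gradient methods. In \textit{International Conference on Learning Representations}, 2024.

\bibitem{lfn} H.~Lu, R.~M. Freund, and Y.~Nesterov. Relatively smooth convex optimization by first-order methods, and applications. \textit{SIAM J. Optim.}, 28(1):333--354, 2018.

\bibitem{ms} R.~D.~C. Monteiro and B.~F. Svaiter. Convergence rate of inexact proximal point methods with relative error criteria for convex optimization. Preprint, Optimization Online, 2010.

\bibitem{salzo} S.~Salzo. The iterates of FISTA converge even under inexact computations and stochastic gradients. arXiv:2511.12665, 2025.

\bibitem{sz} O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In \textit{International Conference on Machine Learning}, 2013.

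\bibitem{ss} M.~V. Solodov and B.~F. Svaiter. An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. \textit{Math. Oper. Res.}, 25(2):214--230, 2000.

\bibitem{yht} L.~Yang, J.~Hu, and K.-C. Toh. An inexact Bregman proximal difference-of-convex algorithm with two types of relative stopping criteria. arXiv:2406.04646, 2024.

\bibitem{yl} L.~Yang and M.~Lin. Inexact accelerated proximal gradient method revisited: A shadow-point-enhanced variant. arXiv:2504.20453, 2025.

\bibitem{yt22} L.~Yang and K.-C. Toh. Bregman proximal point algorithm revisited: A new inexact version and its inertial variant. \textit{SIAM J. Optim.}, 32(3):1523--1554, 2022.

\bibitem{yt} L.~Yang and K.-C. Toh. Inexact Bregman proximal gradient method and its inertial variant with absolute and partial relative stopping criteria. \textit{Math. Oper. Res.}, 51(1):686--714, 2026. arXiv:2109.05690.

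\bibitem{zg} M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

\end{thebibliography}

\end{document}
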